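\documentclass[a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sh}{\mathcal{S}}
\newcommand{\one}{\mathbbm{1}}

\title{\textbf{Counterexamples to Stackelberg-Nash Null Controllability for Backward Stochastic Heat Equations with Partial Tracking of the Martingale Term}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-3em}

\begin{abstract}
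Elgrou and Oukdach proved Stackelberg-Nash null controllability for the backward stochastic heat equation when the followers track the martingale term on the whole domain, and asked whether their assumptions are necessary. We show that this one cannot be removed. In the unit disc, we construct arbitrarily small random coefficients for which one analytic terminal state cannot be steered to zero in any time, for a residual set of large follower weights. All the other assumptions hold, the martingale term is tracked outside one arbitrarily thin annulus, and the followers act on a countable union of annuli. When they act on a single annulus, the control cost is unbounded over every ball of coefficients centered at zero, for all large weights. Conversely, under the other assumptions and in any dimension, it suffices to track the martingale term on a connected open set containing the closure of the observation region of the state.
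\end{abstract}

\section{Introduction}
Let $T>0$, and let $\G\subset\mathbb{R}^N$ be a bounded connected open set with $C^4$ boundary $\Gamma$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. Put $Q=(0,T)\times\G$ and $\Sigma=(0,T)\times\Gamma$. Our object of study is the backward stochastic heat equation
\begin{equation}\label{state}
\begin{cases}
dy+\Delta y\,dt=\big[a_1y+a_2Y+u_1\one_{\G_0}+\sum_{i=1}^m v_i\one_{\G_i}\big]dt+[Y+u_2]\,dW(t)&\text{in }Q,\\
y=0\ \text{ on }\Sigma,\qquad y(T)=y_T\ \text{ in }\G,
\end{cases}
\end{equation}
with bounded adapted coefficients $a_1,a_2$. The leaders $(u_1,u_2)$ seek to achieve $y(0)=0$. The followers $(v_1,\dots,v_m)$ respond with a Nash equilibrium for the functionals
\begin{equation}\label{costs}
J_i=\frac12\,\E\int_0^T\Big(\alpha_i\int_{\Oo_{i,d}}|y-y_{i,d}|^2dx+\widetilde\alpha_i\int_{\Ot_{i,d}}|Y-Y_{i,d}|^2dx+\beta_i\int_{\G_i}|v_i|^2dx\Big)dt.
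\end{equation}
All the regions are nonempty open subsets of $\G$, and all the weights are positive.

Elgrou and Oukdach \cite[Theorem 5.2]{EO} proved that the leaders succeed for large $\beta_i$ and suitably decaying targets if, for every $i$,
\begin{equation}\label{H1}
\Oo_{i,d}=\Oo_d,\qquad \Oo_d\cap\G_0\neq\emptyset,\qquad \widetilde\alpha_i=\alpha_i,
\end{equation}
and
\begin{equation}\label{H2}
\Ot_{i,d}=\G.
\end{equation}
In \cite[Remark 5.1]{EO} they ask whether these assumptions are necessary. Condition \eqref{H2} has no deterministic counterpart, and one might expect it to be only technical. Indeed, without followers, $u_1$ alone controls \eqref{state} for all bounded coefficients \cite{Liu}, and the followers' action tends to zero as $\beta_i\to\infty$.

This paper shows that \eqref{H2} can be weakened but cannot be removed.
\begin{itemize}
\item In the unit disc, null controllability can fail under \eqref{H1} when $\Ot_{i,d}$ omits one arbitrarily thin annulus (Theorem \ref{thmfail}). The coefficients are arbitrarily small, and the followers act on a countable union of annuli. One example serves for all $T$ and for a residual set of large weights.
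\item In the disc, with followers acting on one annulus and an untracked annulus inside it, arbitrarily small coefficients produce arbitrarily large control costs, for every choice of large weights (Theorem \ref{thmcost}).
\item Under \eqref{H1} and for large $\beta_i$, condition \eqref{H2} can be replaced by the requirement that $\overline{\Oo_d}$ lie in one connected component of $\bigcap_i\Ot_{i,d}$. The cost is then uniformly bounded on bounded sets of coefficients (Theorem \ref{thmpos}).
\end{itemize}
The last two results together show the role of connectedness: a tracked channel of any width across the untracked annulus restores a uniform bound (Remark \ref{channel}).

For deterministic parabolic equations, Stackelberg-Nash strategies were studied in \cite{DL} for approximate controllability and in \cite{AFS} for controllability to trajectories. The first two conditions in \eqref{H1} come from \cite{AFS}. Forward stochastic equations with two leaders are treated in \cite{OBEM}. Like \cite{EO}, that work rests on stochastic Carleman estimates of the type proved in \cite{Liu,TZ}, and our positive result is a localization of the same method.

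The closest negative result that we know is due to Huang and Liu \cite{HL}. They show that a forward stochastic heat equation with a smooth deterministic noise coefficient, and no control in the diffusion, need not be null controllable. Their proof combines Brownian increments over short intervals with Gaussian decay of the heat kernel, and these two ingredients also appear below. Their construction uses the freedom to choose random terminal data for the adjoint equation. Here the free adjoint datum is deterministic, and the leader $u_2$ acts on the whole diffusion. In fact, there is no counterexample to our problem with deterministic $a_1$ (Remark \ref{det}).

Our construction has two parts. First, we build a deterministic mode of the adjoint system whose forward component vanishes on a disc containing $\G_0$, so that neither leader detects it. Its backward component does not vanish there, and would be detected on reaching $\Oo_d\cap\G_0$. Second, we stop that component with a random screen, whose martingale term is supported in the untracked annulus. The mode is of whispering gallery type; see \cite{LL} for such modes in heat observability. Coupled modes with one component vanishing on one side of the coupling region occur in \cite{BO}. Cutting off one solution where another dominates, and defining a coefficient by division, is a classical device \cite{Mes,Plis}.

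Section \ref{s2} formulates the problem, and Section \ref{s3} collects the duality arguments. The counterexamples are constructed in Section \ref{s4}. Section \ref{s5} treats connected tracking regions.

\section{Problem formulation}\label{s2}
We write $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\G)$. The space $L^2_{\mathcal F}$ consists of the adapted processes $f$ with
\[
\|f\|^2:=\E\int_0^T|f|_2^2\,dt<\infty .
\]
Controls and targets belong to $L^2_{\mathcal F}$, and $y_T\in L^2_{\mathcal F_T}(\Omega;L^2(\G))$. We fix $M\geq1$ and consider coefficients $a_1,a_2\in L^\infty_{\mathcal F}(0,T;L^\infty(\G))$ bounded by $M$. For well-posedness, energy estimates and It\^o's formula, see \cite{LZ}.

Given the leaders, $(v_1,\dots,v_m)$ is a Nash equilibrium if each $v_i$ minimizes $J_i$ when the other followers are held fixed. We always assume that $\beta_i\geq\overline\beta$, with $\overline\beta$ as in Proposition \ref{nash}, so that there is exactly one equilibrium.

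\begin{df}
Equation \eqref{state} is null controllable in the sense of Stackelberg-Nash, with weight $\rho=\rho(t)>0$, if for every $y_T$ and all targets with $\rho y_{i,d},\rho Y_{i,d}\in L^2_{\mathcal F}$, some leaders and their Nash equilibrium give $y(0)=0$. For zero targets, the cost of $y_T$ is
\[
\mathscr C(y_T)=\inf\big\{\|u_1\|+\|u_2\|:\ y(0)=0\big\}\in[0,+\infty].
\]
\end{df}

The successful leaders form a closed affine set, so if there are any, there is a pair of least energy. The definition therefore agrees with optimal null controllability in \cite{EO}. If $\mathscr C(y_T)=+\infty$ for one $y_T$, null controllability fails for every weight $\rho$.

\section{Nash equilibrium and duality}\label{s3}
All equations in this section carry homogeneous Dirichlet conditions. By convexity and the first order conditions \cite[Section 3.2]{EO}, the followers form an equilibrium exactly when $v_i=-z_i/\beta_i$ on $\G_i$, where $z_i(0)=0$ and
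\begin{equation}\label{zi}
dz_i-\Delta z_i\,dt=-\big[a_1z_i+\alpha_i(y-y_{i,d})\one_{\Oo_{i,d}}\big]dt-\big[a_2z_i+\widetilde\alpha_i(Y-Y_{i,d})\one_{\Ot_{i,d}}\big]dW(t).
\end{equation}
The adjoint of the resulting system is
\begin{equation}\label{adj}
\begin{cases}
d\phi-\Delta\phi\,dt=\big[-a_1\phi+\sum_i\alpha_i\psi_i\one_{\Oo_{i,d}}\big]dt+g\,dW(t),\qquad g:=\sum_i\widetilde\alpha_i\Psi_i\one_{\Ot_{i,d}}-a_2\phi,\\
d\psi_i+\Delta\psi_i\,dt=\big[a_1\psi_i+a_2\Psi_i+\beta_i^{-1}\phi\one_{\G_i}\big]dt+\Psi_i\,dW(t),\\
\phi(0)=\phi_0\in L^2(\G),\qquad\psi_i(T)=0.
\end{cases}
\end{equation}

\begin{prop}\label{nash}
There are $\overline\beta\geq1$ and $C>0$, depending only on $T,M,m$ and the $\alpha_i,\widetilde\alpha_i$, such that the following holds for $\beta_i\geq\overline\beta$. The Nash equilibrium exists and is unique, and for zero targets
\begin{equation}\label{primal}
\|y\|^2+\|Y\|^2+\sum_i\sup_t\E|z_i(t)|_2^2\leq C\big(\E|y_T|_2^2+\|u_1\|^2+\|u_2\|^2\big).
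\end{equation}
System \eqref{adj} has a unique solution, and for every $t\in[0,T]$,
\begin{equation}\label{energy}
\E|\phi(T)|_2^2+\E\int_t^T\Big(|\phi|_{H^1}^2+\sum_i\big(|\psi_i|_{H^1}^2+|\Psi_i|_2^2\big)\Big)dt'\leq C\,\E|\phi(t)|_2^2.
\end{equation}
\end{prop}
\begin{proof}
The constants in the energy estimates for a single forward or backward equation depend only on $T$ and $M$. Hence the affine map $(z_i)\mapsto(y,Y)\mapsto(z_i)$, defined by \eqref{state} with $v_i=-z_i/\beta_i$ and then by \eqref{zi}, has Lipschitz constant at most $C\max_i\beta_i^{-1}$ on $(L^2_{\mathcal F})^m$. The same holds on any interval $(t,T)$ for the map $\phi\mapsto(\psi_i,\Psi_i)\mapsto\phi$ with $\phi(t)$ prescribed. Choose $\overline\beta$ so that both constants are at most $1/2$. The contraction principle and the energy estimates give the assertions.
\end{proof}

For the positive result we use \cite[Theorem 4.5]{EO}: if $\rho^{-1}$ is bounded and all solutions of \eqref{adj} satisfy
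\begin{equation}\label{obs}
\E|\phi(T)|_2^2+\sum_i\big(\|\rho^{-1}\psi_i\|^2+\|\rho^{-1}\Psi_i\|^2\big)\leq C\mathcal N,\qquad \mathcal N:=\|\phi\one_{\G_0}\|^2+\|g\|^2,
\end{equation}
then \eqref{state} is null controllable with weight $\rho$, by leaders satisfying
\begin{equation}\label{bound}
\|u_1\|^2+\|u_2\|^2\leq C'\Big(\E|y_T|_2^2+\sum_i\big(\|\rho y_{i,d}\|^2+\|\rho Y_{i,d}\|^2\big)\Big).
\end{equation}
Here $C'$ depends only on $C$ and the $\alpha_i,\widetilde\alpha_i$. For the lower bounds we test the state against approximate adjoint solutions.

\begin{prop}\label{test}
Assume that $\G_i=\Sh$ and $\Oo_{i,d}=\Oo_d$ for all $i$, and that the targets vanish. Put $\varepsilon=\sum_i\alpha_i/\beta_i$. Let $\lambda\geq0$, and let $U\in H^2\cap H^1_0(\G)$ and $Z\in L^2(\G)$ be deterministic, with $U=0$ on $\G_0$ and $Z=0$ on every $\Ot_{i,d}$. Suppose that $w\in L^2_{\mathcal F}(0,T;H^1_0(\G))$ and $f_1,f_2\in L^2_{\mathcal F}$ satisfy
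\begin{equation}\label{quasi}
\begin{cases}
(-\Delta-\lambda+a_1)U=w\one_{\Oo_d}+f_1,\\
dw+(\Delta-\lambda)w\,dt=\big[a_1w+a_2Z+\varepsilon U\one_{\Sh}+f_2\big]dt+Z\,dW(t).
\end{cases}
\end{equation}
If $y_T$ is deterministic and the leaders achieve $y(0)=0$, then
\begin{equation}\label{lower}
|\langle y_T,U\rangle|\leq C\big(|y_T|_2+\|u_1\|+\|u_2\|\big)\Big[\big(\E|w(T)|_2^2\big)^{1/2}+e^{\lambda T}\big(\|f_1\|+\|f_2\|+\|a_2U\|\big)\Big],
\end{equation}
where $C$ depends only on $T,M$ and the weights.
\end{prop}
\begin{proof}
Set $z=\varepsilon^{-1}\sum_iz_i/\beta_i$. The followers' term in \eqref{state} is $-\varepsilon z\one_{\Sh}$, and
\[
dz-\Delta z\,dt=-[a_1z+y\one_{\Oo_d}]dt-[a_2z+\widetilde bY]dW(t),\qquad z(0)=0,
\]
with a bounded function $\widetilde b$ such that $\widetilde bZ=0$. Apply It\^o's formula to $e^{-\lambda t}(\langle y,U\rangle+\langle z,w\rangle)$. The terms $\langle y,w\one_{\Oo_d}\rangle$, $\varepsilon\langle z,U\one_{\Sh}\rangle$ and $\langle z,a_2Z\rangle$ each occur twice, with opposite signs. The leader $u_1$ drops out because $U=0$ on $\G_0$, and $u_2$ occurs only in a stochastic integral. Thus
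\[
\langle y_T,U\rangle+\E\langle z(T),w(T)\rangle=\E\int_0^Te^{\lambda(T-t)}\big(\langle y,f_1\rangle+\langle z,f_2\rangle+\langle Y,a_2U\rangle\big)dt,
\]
and \eqref{lower} follows from \eqref{primal}.
\end{proof}

\section{Counterexamples to null controllability}\label{s4}
\subsection{Problem statement and main results}
In this section $\G$ is the unit disc of $\mathbb R^2$, with polar coordinates $(r,\vartheta)$. We write $B_R=\{r<R\}$ and $\R(R,R')=\{R<r<R'\}$. The terminal state is always
\begin{equation}\label{ystar}
y^*(x)=\frac{(1-|x|^2)\,x_2}{(2-x_1)^2+x_2^2}=(1-r^2)\sum_{k\geq1}2^{-k-1}r^k\sin k\vartheta.
\end{equation}
Both counterexamples rest on the next proposition, which is proved in Subsections \ref{mode} and \ref{screen}.

\begin{prop}\label{key}
Let $0<\varrho_0<\varrho_1<r_1<r_2<r_3\leq1/16$, $S=\R(r_1,r_2)$ and $\varepsilon>0$. There is $C>0$ such that, for every large integer $n$, one can find $\lambda\in[4n^2,5n^2]$, deterministic functions $U\in H^2\cap H^1_0(\G)$ and $Z\in C_c^\infty(\R(\varrho_0,\varrho_1))$, and adapted processes $a_1,a_2,w,f$ on $[0,\infty)$ satisfying
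\[
(-\Delta-\lambda+a_1)U=w\one_S,\qquad dw+(\Delta-\lambda)w\,dt=[a_1w+a_2Z+\varepsilon U\one_S+f]dt+Z\,dW(t),
\]
with $w\in L^2_{\mathcal F}(0,T;H^1_0(\G))$ for every $T$, and such that:
\begin{enumerate}[(i)]
\item $a_1,a_2$ are continuous $L^\infty(\G)$-valued processes, vanish outside $\R(\varrho_0,r_3)$, and are bounded by $C/n$;
\item $U=0$ on $B_{r_1}$, $a_2U=0$, and $\langle y^*,U\rangle\geq2^{n/2}$;
\item $w=0$ on $B_{\varrho_0}$, and $w$ is deterministic and independent of $t$ for $r>\varrho_1$;
\item $\E|w(t)|_2^2\leq1$ and $\E|f(t)|_2^2\leq\exp(-2n^{9/4})$ for all $t\geq0$.
\end{enumerate}
\end{prop}

The exponent $9/4$ exceeds $2$, so the error $f$ remains negligible after multiplication by the factor $e^{\lambda T}$ in \eqref{lower}.

\begin{thm}\label{thmcost}
Let $0<\varrho_0<\varrho_1<r_1<r_2<1/16$, and let $\Oo_0\subset B_{\varrho_0}$ be open. Assume that, for all $i$,
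\[
\G_0\subset B_{r_1},\qquad\G_i=\R(r_1,r_2),\qquad\Oo_{i,d}=\Oo_0\cup\R(r_1,r_2),\qquad\Ot_{i,d}\cap\R(\varrho_0,\varrho_1)=\emptyset.
\]
Fix $T>0$ and any weights with $\beta_i\geq\overline\beta$. For every large $n$ there are coefficients bounded by $C/n$ for which $\mathscr C(y^*)\geq2^{n/4}$. In particular,
\[
\sup\big\{\mathscr C(y^*):\ |a_1|,|a_2|\leq\delta\big\}=+\infty\qquad\text{for every }\delta\in(0,M].
\]
\end{thm}
\begin{proof}
Apply Proposition \ref{key} with $r_3=1/16$ and $\varepsilon=\sum_i\alpha_i/\beta_i$. As $w=0$ on $\Oo_0$, system \eqref{quasi} holds with $f_1=0$ and $f_2=f$. By \eqref{lower}, any successful leaders satisfy
\[
2^{n/2}\leq C\big(1+\|u_1\|+\|u_2\|\big)\big(1+e^{5Tn^2-n^{9/4}}\big),
\]
with $C$ independent of $n$. This proves the theorem.
\end{proof}

Superposing infinitely many of these configurations gives our main result.

\begin{thm}\label{thmfail}
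Let $0<r_-<r_+\leq1/16$ and $0<\delta\leq1$. There exist
\begin{itemize}
\item a countable union $\Sh\subset\R(r_-,r_+)$ of concentric open annuli,
\item adapted coefficients $a_1,a_2$ on $[0,\infty)$, bounded by $\delta$ and vanishing outside $\R(r_-,r_+)$,
\item a dense $G_\delta$ set $\mathscr E\subset(0,\infty)$ containing all positive rationals,
\end{itemize}
with the following property. Let $T>0$, and assume that, for all $i$,
\[
\G_0\subset B_{r_-},\qquad\G_i=\Sh,\qquad\Oo_{i,d}=\G_0\cup\Sh,\qquad\Ot_{i,d}\cap\R(r_-,r_+)\subset\Sh.
\]
If $\beta_i\geq\overline\beta$ and $\sum_i\alpha_i/\beta_i\in\mathscr E$, then $\mathscr C(y^*)=+\infty$. Hence \eqref{state} is not null controllable in the sense of Stackelberg-Nash, whatever the weight $\rho$.
\end{thm}
\begin{proof}
Let $(\varepsilon_k)$ list every positive rational infinitely often, and set $\R_1=\R(r_-,r_+)$. Given the annulus $\R_k$, choose five radii $\varrho_0^k<\varrho_1^k<r_1^k<r_2^k<r_3^k$ strictly between its two radii. Apply Proposition \ref{key} with $\varepsilon_k$ and an integer $n_k\geq k$ so large that the coefficients are bounded by $\delta/k$. Denote the resulting objects by $S_k,\lambda_k,U_k,Z_k,w_k,f^k,a_1^k,a_2^k$, and put $d_k=\exp(-n_k^{9/4})$. By (iii), we can choose a concentric annulus $\R_{k+1}\subset\R_k\cap\{r>r_3^k\}$ so thin that
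\begin{equation}\label{thin}
|U_k\one_{\R_{k+1}}|_2+|w_k\one_{\R_{k+1}}|_2\leq d_k.
\end{equation}
Define
\[
\Sh=\bigcup_kS_k,\qquad a_l=\sum_ka_l^k\quad(l=1,2),\qquad\mathscr E=\bigcap_{K\geq1}\bigcup_{k\geq K}\big\{\varepsilon>0:\ |\varepsilon-\varepsilon_k|\,|U_k|_2<d_k\big\}.
\]
The supports in each sum are disjoint, so the sums converge uniformly and are bounded by $\delta$. The set $\mathscr E$ is a $G_\delta$ containing the positive rationals.

Let $\varepsilon=\sum_i\alpha_i/\beta_i\in\mathscr E$, and take one of the infinitely many $k$ with $|\varepsilon-\varepsilon_k|\,|U_k|_2<d_k$. The functions $U_k,w_k,Z_k$ vanish on $B_{\varrho_0^k}$, which contains $\G_0$ and the sets and coefficient supports of all earlier stages. Those of all later stages lie in $\R_{k+1}$. Also, $Z_k$ is supported in $\R_1\setminus\Sh$, so it vanishes on every $\Ot_{i,d}$. Therefore \eqref{quasi} holds with
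\[
f_1=(a_1U_k-w_k\one_{\Sh})\one_{\R_{k+1}},\qquad f_2=f^k+(\varepsilon_k-\varepsilon)U_k\one_{S_k}-(a_1w_k+\varepsilon U_k\one_{\Sh})\one_{\R_{k+1}},
\]
and $a_2U_k$ vanishes outside $\R_{k+1}$. By \eqref{thin} and (iv), $\|f_1\|+\|f_2\|+\|a_2U_k\|\leq Cd_k$. If some leaders steered $y^*$ to zero, \eqref{lower} would give
\[
2^{n_k/2}\leq C\big(1+\|u_1\|+\|u_2\|\big)\big(1+e^{5Tn_k^2}d_k\big)
\]
for infinitely many $k$, with $C$ independent of $k$. The right side is bounded, a contradiction.
\end{proof}

\begin{rmk}
With $\widetilde\alpha_i=\alpha_i$, Theorem \ref{thmfail} satisfies all of \eqref{H1}, and it covers all rational weights with $\beta_i\geq\overline\beta$. One may take $\Ot_{i,d}=\G\setminus\overline{\R(r_-,r_+)}$. One may also take $\Ot_{i,d}=\Oo_d$, so that $y$ and $Y$ are tracked on the same set with the same weights.
\end{rmk}

\subsection{Construction of a stationary mode}\label{mode}
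For the rest of this section, the radii and $\varepsilon$ are as in Proposition \ref{key}, and $n$ is large. The positive constants $c,C$ depend only on the radii and $\varepsilon$.

\begin{lm}\label{stat}
There are $\lambda\in[4n^2,5n^2]$, $a\in L^\infty(\G)$, $U\in H^2\cap H_0^1(\G)$, and $\overline w\in H^2(\R(\varrho_0,1))$ vanishing on $\Gamma$, such that
\begin{equation}\label{ell}
(-\Delta-\lambda+a)U=\overline w\one_S\ \text{ in }\G,\qquad(\Delta-\lambda-a)\overline w=\varepsilon U\one_S\ \text{ in }\R(\varrho_0,1).
\end{equation}
Moreover, $a=0$ outside $\R(\varrho_1,r_3)$, $|a|\leq C/n$, $|\overline w|\leq Cn^{-2}$, $U=0$ on $B_{r_1}$, and $\langle y^*,U\rangle\geq2^{n/2}$. For $\varrho_0\leq r\leq\varrho_1$,
\begin{equation}\label{Pi0}
\overline w=\Pi_0(r)\sin n\vartheta,\qquad0<\Pi_0\leq1,\qquad15n\leq\Pi_0'/\Pi_0\leq Cn.
\end{equation}
\end{lm}
\begin{proof}
The main harmonic of $U$ will be $\sin2n\vartheta$. A small potential will create in $\overline w$ the harmonic $\sin n\vartheta$, which decays more slowly towards the center. Until Step 5, $\lambda\in[4n^2,5n^2]$ is arbitrary. All estimates are uniform in $\lambda$ and in the index $j$ below.

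\smallskip\noindent\textbf{Step 1. Separation of variables.} Put
\[
\lambda'=\sqrt{\lambda^2-\varepsilon},\qquad\kappa=\lambda-\lambda'=\frac{\varepsilon}{\lambda+\lambda'}\asymp n^{-2},\qquad\iota=\frac{\kappa}{\lambda+\lambda'}\asymp n^{-4}.
\]
In the variable $s=n\log(r/r_2)$, the radii $r_1,r_2,1$ become $-L,0,L'$, with $L\asymp n$. Set $q=\lambda r^2/n^2$ and $\widehat q=\lambda'r^2/n^2$. We look for
\[
U=\sum_{j\geq1}U_j(s)\sin jn\vartheta,\qquad\overline w=-\kappa V,\qquad V=\sum_{j\geq1}V_j(s)\sin jn\vartheta.
\]
For $r>r_1$ we take $a=2n^2r^{-2}A(s)\cos n\vartheta$, with $A=0$ outside $[0,1]$. On $[0,L']$, system \eqref{ell} reads, with $U_0=V_0=0$,
\begin{equation}\label{ode}
U_j''=(j^2-q)U_j+A(U_{j-1}+U_{j+1}),\qquad V_j''=(j^2+q)V_j+A(V_{j-1}+V_{j+1}).
\end{equation}
In $S$ it reads $\Delta U=-\lambda U+\kappa V$ and $\Delta V=\lambda V-(\lambda+\lambda')U$. The functions $P^-=U-\iota V$ and $P^+=V-U$ then satisfy $\Delta P^\pm=\pm\lambda'P^\pm$. Thus, on $[-L,0]$,
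\begin{equation}\label{diag}
(P_j^\pm)''=(j^2\pm\widehat q)P_j^\pm,\qquad(1-\iota)U_j=P_j^-+\iota P_j^+,\qquad V_j=U_j+P_j^+.
\end{equation}

Call a positive function $f$ \emph{$j$-increasing} if $0.98j\leq f'/f\leq1.02j$, and \emph{$j$-decreasing} if $-f'/f$ obeys these bounds. If $f''=pf$ with $|p-j^2|\leq1/50$, the Riccati equation $(f'/f)'=p-(f'/f)^2$ shows that the first property propagates to the right and the second to the left. This applies for $r\leq r_3$, where $0<\widehat q<q<1/50$.

\smallskip\noindent\textbf{Step 2. Solutions in $S$.} Call a solution of \eqref{diag} \emph{clamped} if $U_j(-L)=U_j'(-L)=0$. These solutions form a two-dimensional space, and we construct a basis.

Let $E_0$ solve $f''=(1+q)f$, with $f'=f$ at $r=\varrho_0$ and $E_0(-L)=1$. It is $1$-increasing for $\varrho_0\leq r\leq r_1$. Let $E_j^\pm$ solve $f''=(j^2\pm\widehat q)f$ with Cauchy data $(1,jE_0'(-L))$ at $-L$. Both are $j$-increasing on $[-L,0]$. Write $l^\pm$ for their logarithmic derivatives and $k_j^\pm=l^\pm(0)$. Since
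\[
(l^+-l^-)'=2\widehat q-(l^++l^-)(l^+-l^-),\qquad \widehat q\geq c,
\]
we have $E_j^-\leq E_j^+$ and $k_2^+-k_2^-\geq c$. Our first clamped solution is
\begin{equation}\label{first}
(P_j^-,P_j^+)=(-\iota E_j^-,E_j^+)/E_j^+(0).
\end{equation}

Next, let $D_j$ solve $f''=(j^2+\widehat q)f$ with $D_j'(0)=-jD_j(0)$ and $D_j(-L)=1$. It is $j$-decreasing. Let $F_j$ solve $f''=(j^2-\widehat q)f$ with the Cauchy data of $-D_j$ at $-L$. The sum $F_j+D_j$ has zero data at $-L$ and solves $f''=(j^2-\widehat q)f+2\widehat qD_j$. It is therefore nondecreasing, and by comparison
\[
(F_j+D_j)(0)\geq\int_{-L}^{-L+1/j}\frac{\sinh(0.98j|s|)}{0.98j}\,2\widehat qD_j\,ds\geq cj^{-2}e^{0.98jL}.
\]
As $0<D_j\leq1$, it follows that $F_j(0)\geq cj^{-2}e^{0.98jL}$ and $|F_j|\leq2F_j(0)$. The Wronskian of $F_j$ and $E_j^-$ is constant and at most $3j$ in absolute value, so $|F_j'(0)/F_j(0)-k_j^-|\leq3j/F_j(0)$. Our second clamped solution is
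\begin{equation}\label{second}
(P_j^-,P_j^+)=(F_j,\iota^{-1}D_j)/F_j(0).
\end{equation}

At $s=0$, the values of \eqref{first} and \eqref{second} are $(0,1)$ and $(1,0)$, up to $O(n^{-4})$. Their derivatives are $(0,k_j^+)$ and $(k_j^-,0)$, up to $O(jn^{-4})$. Consequently each vector $x_j=(U_j(0),V_j(0))$ determines a unique clamped solution, and for it
\begin{equation}\label{robin}
U_j'(0)=k_j^-U_j(0)+e_j^-(x_j),\qquad V_j'(0)=k_j^+V_j(0)-(k_j^+-k_j^-)U_j(0)+e_j^+(x_j),
\end{equation}
where the $e_j^\pm$ are linear forms of norm at most $Cjn^{-4}$. The same formulas give
\begin{equation}\label{inner}
\sup_{[-L,0]}(|U_j|+|V_j|)\leq C|x_j|,\qquad|V_j(-L)|+|V_j'(-L)|\leq Cn^4j^3e^{-0.98jL}|x_j|.
\end{equation}
For $j=1$ we allow only multiples of \eqref{first}. They satisfy
\begin{equation}\label{one}
(U_1,U_1',V_1')(0)=V_1(0)\,(b_0,b_1,k),\qquad b_0,b_1=O(n^{-4}),\qquad k=k_1^++O(n^{-4}).
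\end{equation}
For a nonzero multiple, the Cauchy data of $V_1$ at $-L$ are proportional to those of $E_0$, and
\begin{equation}\label{slow}
V_1(-L)/V_1(0)\geq\tfrac12e^{-1.02L}.
\end{equation}

\smallskip\noindent\textbf{Step 3. A fixed point on $[0,1]$.} Let $g_j^+$ ($j\geq1$) and $g_j^-$ ($j\geq3$) solve $f''=(j^2\pm q)f$ with $f(0)=1$ and $f(L')=0$. The coefficients are positive because $q\leq5$, so these functions are positive and decreasing on $[0,L')$. With $s_3=n\log(r_3/r_2)$, Riccati comparison gives
\[
j\leq-(g_j^+)'/g_j^+\leq1.01j\coth\big(1.01j(s_3-s)\big)\qquad(0\leq s<s_3).
\]
Hence $g_j^+$ is $j$-decreasing on $[0,1]$.

The unknown is the sequence $X=(V_1,(U_j,V_j)_{j\geq2})$ of continuous functions on $[0,1]$. Its norm is the supremum over $j$ of $2^j$ times the uniform norms of the components of index $j$. Fix a nonzero $\zeta\in C_c^\infty(0,1)$ with $\zeta\geq0$, and a smooth $\zeta_0$ equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Given $X$, define on $[0,1]$
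\begin{equation}\label{A}
U_1=n^{-3}\zeta+V_1(0)(b_0+b_1s)\zeta_0,\qquad A=\frac{U_1''-(1-q)U_1}{U_2}.
\end{equation}
Then $U_1$ satisfies its equation in \eqref{ode} and its conditions in \eqref{one}, and vanishes near $s=1$. We solve the other equations in \eqref{ode} with the following conditions. At $s=0$ we impose $V_1'=kV_1$, $U_2=1$, and \eqref{robin} for $j\geq2$. At $s=1$ we impose
\[
g_j^+V_j'=(g_j^+)'V_j\quad(j\geq1),\qquad g_j^-U_j'=(g_j^-)'U_j\quad(j\geq3).
\]

Define $\mathcal T(X)$ by evaluating the terms containing $A$ or $e_j^\pm$ at $X$, and solving the remaining linear problems, first for $U_j$ and then for $V_j$. The problem for $U_2$ is an initial value problem. Each of the others has the form
\[
f''=pf+F,\qquad f'(0)=d_0f(0)+b,\qquad f'(1)=-d_1f(1),
\]
with $p\geq j^2/2$, $d_0\geq j/2$ and $d_1\geq0$. By the maximum principle, it has a unique solution, and
\[
\sup|f|\leq2j^{-2}\sup|F|+2j^{-1}|b|.
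\]
If the terms containing $A$ or $e_j^\pm$ are dropped, the solution $X^0$ has only two nonzero components. One is the $2$-increasing function $U_2^0\geq1$, with Cauchy data $(1,k_2^-)$. The other is
\[
V_2^0=v_*g_2^+,\qquad v_*=\frac{k_2^+-k_2^-}{k_2^+-(g_2^+)'(0)}\geq c.
\]
On the closed unit ball about $X^0$ we have $U_2\geq3/4$, so the size and the Lipschitz constant of $X\mapsto A$ are $O(n^{-3})$. The shifts $j\mapsto j\pm1$ are bounded in our norm. Hence the size and the Lipschitz constant of $\mathcal T-X^0$ on that ball are $O(n^{-3})$, and there is a fixed point $X=X^0+O(n^{-3})$. Each Picard iterate starting at $X^0$ has finitely many nonzero components and is continuous in $\lambda$. By uniform convergence, $X$ is continuous in $\lambda$.

Extend $X$ to $[-L,0]$ by Step 2. On $[1,L']$, extend $U_1$ by zero, $U_2$ by the equation $U_2''=(4-q)U_2$, and the other components by multiples of $g_j^\pm$. All the extensions are $C^1$. Except for $U_2$, all components are bounded by $C2^{-j}$ and vanish at $L'$. Also $|a|\leq Cn^2\sup|A|\leq C/n$.

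\smallskip\noindent\textbf{Step 4. The first harmonic of $V$ is nonzero.} Put $\Phi=g_1^+V_2^0/U_2^0$, so that $\Phi\geq c$ on $[0,1]$. Multiply the equation for $V_1$ by $g_1^+$, use \eqref{A}, and integrate by parts:
\[
-\big(k-(g_1^+)'(0)\big)V_1(0)=\int_0^1g_1^+AV_2\,ds=n^{-3}\int_0^1\zeta\,\big(\Phi''-(1-q)\Phi\big)ds+O(n^{-6}).
\]
The three factors of $\Phi$ have indices $j=1,2,2$, so $(\log\Phi)'\leq-4.9$. By the Riccati equation, the second derivative of the logarithm of each factor is at most $0.02+0.0404j^2$ in absolute value. Thus $|(\log\Phi)''|\leq1$ and $\Phi''\geq23\Phi$. It follows that $V_1(0)\leq-cn^{-3}$, and by \eqref{slow},
\begin{equation}\label{V1}
V_1(-L)\leq-cn^{-3}e^{-1.02L}.
\end{equation}

\smallskip\noindent\textbf{Step 5. Choice of $\lambda$.} Its equation shows that $U_2=U_2^0+O(n^{-3})$ in $C^1([0,1])$. Hence $U_2(1)\geq3/4$ and $U_2'(1)>0$. For $\lambda=4n^2$ we have $4-q\geq0$, so $U_2$ has no zero in $[1,L']$. For $\lambda=5n^2$ we have $4-q\leq-1/2$ when $r^2\geq0.9$. This is an $s$-interval of length $cn$, so $U_2$ has a zero by Sturm comparison.

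Let $\lambda$ be the least value for which $U_2$ has a zero in $[1,L']$. By continuity, $U_2\geq0$ on that interval. An interior zero would be a double zero, which is impossible. Therefore $U_2(L')=0$.

For $s\geq1$ and $r\leq1/2$, we have $4-q\geq(8/5)^2$, whence
\[
U_2\geq\tfrac34\cosh\big(\tfrac85(s-1)\big)\geq c(16r)^{8n/5}.
\]
The other harmonics, and the part $s\leq1$ of $U_2$, contribute $O(1)$ to $\langle y^*,U\rangle$. By \eqref{ystar},
\[
\langle y^*,U\rangle\geq c\int_{1/2-1/n}^{1/2}(r/2)^{2n}(16r)^{8n/5}dr-C\geq cn^{-1}2^{4n/5}-C\geq2^{n/2}.
\]

\smallskip\noindent\textbf{Step 6. Extension to $r<r_1$.} For $s<-L$, put $U=0$ and $V_1=V_1(-L)E_0$. For $j\geq2$, continue $V_j$ as a solution of $f''=(j^2+q)f$ and multiply it by $\zeta_0(-L-s)$. In the layer $-L-1\leq s\leq-L$, estimate \eqref{inner} gives
\[
|V_j|+|V_j'|+|V_j''|\leq Cn^4j^5e^{2j-0.98jL}\qquad(j\geq2).
\]
Since $|\sin jn\vartheta|\leq j|\sin n\vartheta|$, this and \eqref{V1} yield, in that layer,
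\[
|(\Delta-\lambda)V|\leq Cn^6e^{-1.96L}|\sin n\vartheta|,\qquad|V|\geq cn^{-3}e^{-1.02L}|\sin n\vartheta|.
\]
Define $a=(\Delta-\lambda)V/V$ almost everywhere in the layer, and $a=0$ further in. There $|a|\leq Cn^9e^{-0.94L}\leq1/n$.

For fixed $n$, all the series converge in $W^{2,\infty}$, because their terms and two derivatives are bounded by a polynomial in $j$ times $2^{-j}$. Thus \eqref{ell} holds, and $|\overline w|\leq C\kappa$. Finally, $\Pi_0=-\kappa V_1$ is positive, and its logarithmic derivative in $r$ lies between $0.98n/r$ and $1.02n/r$. As $r\leq1/16$, we obtain \eqref{Pi0}. Lemma \ref{stat} is proved.
\end{proof}

\subsection{Proof of Proposition \ref{key}}\label{screen}
Take $\lambda,a,U,\overline w$ from Lemma \ref{stat}. It remains to cut off $\overline w$ within $\R(\varrho_0,\varrho_1)$. We replace it by a Gaussian field with short memory, which at first decays more slowly than $\overline w$ and then much faster. A second replacement brings the amplitude down to $\exp(-cn^{5/2})$.

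\smallskip\noindent\textbf{Step 1. Two heat kernels.} Put $\nu=\sqrt n$, $b=(\varrho_1-\varrho_0)/3$, and
\[
R_1=\varrho_1,\qquad R_2=\varrho_1-b,\qquad\ell_1=n^{-1/2},\qquad\ell_2=\frac{30}{bn},\qquad\tau_i=\frac{\ell_i^2}{\nu}.
\]
Thus $\tau_1=n^{-3/2}$, $\tau_2\asymp n^{-5/2}$ and $\lambda\tau_i\leq5\nu$. For $i=1,2$, define successively
\[
c_i=e^{-6\nu}\Pi_{i-1}(R_i-\ell_i),\qquad\Pi_i(r)=c_i\exp\Big(-\frac{(R_i-r)^2}{4\tau_i}\Big)\leq e^{-6\nu}.
\]
Let $\mathcal I_i$, $\mathcal J_i$ ($i=1,2$) and $\mathcal J_3$ be the closed annuli of width $n^{-2}$ with outer radii $R_i-\ell_i$, $R_i-2\ell_i$ and $R_2-b$, respectively. They are disjoint subsets of $\R(\varrho_0,\varrho_1)$. Moving inwards, one meets them in the order $\mathcal I_1,\mathcal J_1,\mathcal I_2,\mathcal J_2,\mathcal J_3$.

On $\mathcal I_i$ and on $\mathcal J_i$, the logarithmic derivatives of $\Pi_{i-1}$ and $\Pi_i$ are $O(n^{3/2})$, so these functions vary by bounded factors on each annulus. We have $\Pi_i(R_i-2\ell_i)=e^{-\nu}c_i$. Between $R_i-\ell_i$ and $R_i-2\ell_i$, the function $\Pi_{i-1}$ decreases by a factor of at least $e^{15\nu}$. This follows from \eqref{Pi0} for $i=1$, and from $\Pi_1'/\Pi_1\geq b/(2\tau_1)$ for $i=2$. Therefore
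\begin{equation}\label{dom}
\Pi_i\leq Ce^{-6\nu}\Pi_{i-1}\ \text{ on }\mathcal I_i,\qquad\Pi_{i-1}\leq Ce^{-8\nu}\Pi_i\ \text{ on }\mathcal J_i,\qquad\Pi_2\leq e^{-cn^{5/2}}\ \text{ on }\mathcal J_3.
\end{equation}

For $0\leq\sigma<\tau_i$, write $\tau=\tau_i-\sigma$ and set
\[
K_i(\sigma,x)=c_i\,\frac{e^{-\lambda\tau}}{\tau}\int_0^{2\pi}\exp\Big(-\frac{|x-R_i(\cos\vartheta',\sin\vartheta')|^2}{4\tau}\Big)d\vartheta'.
\]
Set $K_i=0$ for $\sigma\geq\tau_i$. On $\{r\leq R_i-\ell_i\}$, the function $K_i$ is smooth, radial and nonnegative. With $\mathcal P=\partial_\sigma+\Delta-\lambda$, it satisfies there
\begin{equation}\label{kernel}
\mathcal PK_i=0,\qquad K_i(0,\cdot)\geq e^{-5\nu}\Pi_i,\qquad|D^l_{\sigma,x}K_i|\leq n^C\Pi_i\quad(0\leq l\leq4).
\end{equation}
Indeed, the squared distance in the integral lies between $(R_i-r)^2$ and $(R_i-r)^2+(\vartheta-\vartheta')^2$. Integration over $|\vartheta-\vartheta'|\leq\sqrt{\tau_i}$ gives the lower bound. The derivatives are bounded by $Cc_in^8\tau^{-9}e^{-(R_i-r)^2/(4\tau)}$. This expression increases with $\tau\in(0,\tau_i]$, since $(R_i-r)^2/(4\tau_i)\geq\nu/4\geq9$, and the upper bound follows.

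\smallskip\noindent\textbf{Step 2. Gluing.} Choose smooth radial cutoffs $\chi_0,\chi_1,\chi_2$, with values in $[0,1]$ and derivatives up to order four bounded by $n^C$, as follows. The function $\chi_0$ is $1$ on the outer side of $\mathcal J_1$ and $0$ on its inner side. For $i=1,2$, the function $\chi_i$ is $1$ between $\mathcal I_i$ and $\mathcal J_{i+1}$, and $0$ beyond these two annuli. We take $\chi_1=\xi^{n^3}$, where $\xi$ is a cutoff of the same kind. Then, for $0\leq l\leq4$,
\begin{equation}\label{power}
|D^l\chi_1|\leq n^C\chi_1\ \text{ where }\xi\geq\tfrac12,\qquad|D^l\chi_1|\leq n^C2^{-n^3}\ \text{ where }\xi<\tfrac12.
\end{equation}

The nodal lines of $\overline w$ require a correction on $\mathcal I_1$. Let $p=\one_{\mathcal I_1}[\Delta,\chi_1]K_1$, a smooth radial function, and set
\[
K_*=-\frac{r^2p}{2n^2},\qquad K=\chi_1K_1+\chi_2K_2+\sin^2(n\vartheta)K_*.
\]
Since $\partial_\vartheta^2\sin^2n\vartheta=2n^2(1-2\sin^2n\vartheta)$, we have
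\begin{equation}\label{nodal}
\mathcal PK=\sin^2(n\vartheta)\,(\mathcal PK_*+2p)\qquad\text{on }\mathcal I_1.
\end{equation}
Define
\[
\Xi(t)=\int_0^tK(t-t',\cdot)\,dW(t'),\qquad w=\chi_0\overline w+\Xi,\qquad Z=K(0,\cdot).
\]
By the stochastic Fubini theorem, $d\Xi=\big(\int_0^t\partial_\sigma K(t-t',\cdot)\,dW(t')\big)dt+Z\,dW(t)$. Together with \eqref{ell}, this gives
\begin{equation}\label{F}
\begin{gathered}
dw+(\Delta-\lambda)w\,dt=[aw+\varepsilon U\one_S+F]dt+Z\,dW(t),\\
F(t)=[\Delta,\chi_0]\overline w+\int_0^t\mathcal PK(t-t',\cdot)\,dW(t').
\end{gathered}
\end{equation}
The field $F$ vanishes outside the five thin annuli. It is deterministic on $\mathcal J_1$ and centered Gaussian on the other four. Integration by parts in $t'$ shows that $F$ and $\Xi$ are continuous processes with values in $C(\overline\G)$.

\smallskip\noindent\textbf{Step 3. Pointwise domination.} For fixed $(t,x)$, write $|\cdot|_\Omega$ for the norm of $L^2(\Omega)$. The kernels vanish for $\sigma\geq1$. By It\^o's isometry, the norm of each stochastic integral is therefore at most the supremum over $\sigma$ of the absolute value of its kernel, for all $t$. Put
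\begin{align*}
\mathcal M_1&=\mathcal I_1\cap\{\xi\geq\tfrac12,\ |\sin n\vartheta|>e^{-3\nu}\},\\
\mathcal M_2&=\big(\mathcal I_1\cap\{\xi\geq\tfrac12,\ |\sin n\vartheta|\leq e^{-3\nu}\}\big)\cup\mathcal J_1\cup\mathcal I_2\cup\mathcal J_2.
\end{align*}
On $\mathcal M_1$ we have $w=\overline w+\Xi$ and $|\overline w|\geq e^{-3\nu}\Pi_0$. By \eqref{dom} and \eqref{kernel},
\begin{equation}\label{M1}
|F|_\Omega+|\Xi|_\Omega\leq n^C\Pi_1\leq e^{-\nu/2}|\overline w|\qquad\text{on }\mathcal M_1.
\end{equation}
On the four parts of $\mathcal M_2$, formulas \eqref{kernel}--\eqref{nodal} give the following bounds:
\[
\begin{array}{c|c|c}
\text{set}&\text{upper bound for }|F|_\Omega&\text{lower bound for }Z\\\hline
\mathcal M_2\cap\mathcal I_1&n^Ce^{-6\nu}\chi_1\Pi_1&(e^{-5\nu}-n^Ce^{-6\nu})\chi_1\Pi_1\\
\mathcal J_1&n^C\Pi_0&e^{-5\nu}\Pi_1\\
\mathcal I_2&n^C\Pi_2&e^{-5\nu}\Pi_1\\
\mathcal J_2&n^C\Pi_1&e^{-5\nu}\Pi_2
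\end{array}
\]
Using \eqref{dom} in the last three rows, we conclude that
\begin{equation}\label{M2}
Z>0,\qquad|F|_\Omega\leq e^{-\nu/2}Z\qquad\text{on }\mathcal M_2.
\end{equation}
Outside $\mathcal M_1\cup\mathcal M_2$, the field $F$ can be nonzero only on $\mathcal J_3$ and on $\mathcal I_1\cap\{\xi<1/2\}$. There, \eqref{dom} and \eqref{power} give $|F|_\Omega\leq e^{-cn^{5/2}}$.

\smallskip\noindent\textbf{Step 4. The coefficients.} Let $\pi_n$ be the projection of $\mathbb R$ onto $[-1/n,1/n]$. Define
\[
a'=\one_{\mathcal M_1}\pi_n\Big(\frac{F}{\overline w\max\{w/\overline w,1/2\}}\Big),\qquad a_2=\one_{\mathcal M_2}\pi_n\Big(\frac FZ\Big),\qquad a_1=a+a',
\]
and put $f=F-a'w-a_2Z$. For fixed $n$ the denominators are bounded away from zero on the relevant sets, so $a_1,a_2$ are continuous adapted $L^\infty(\G)$-valued processes. Both $a'$ and $a_2$ are supported where $U=0$. Hence \eqref{ell} and \eqref{F} give the two equations of the proposition, and (i)--(iii) hold.

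On $\mathcal M_1$, we have $f=0$ unless $|\Xi|>|\overline w|/2$ or $|F|>|\overline w|/(2n)$. On $\mathcal M_2$, we have $f=0$ unless $|F|>Z/n$, which never occurs on $\mathcal J_1$. By \eqref{M1}, \eqref{M2} and the Gaussian tail bound,
\[
\mathbb P\big(f(t,x)\neq0\big)\leq4\exp\big(-e^{\nu}/(8n^2)\big)\qquad(x\in\mathcal M_1\cup\mathcal M_2).
\]
Also $\E|f(t,x)|^4\leq n^C$. The Cauchy--Schwarz inequality gives $|f|_\Omega\leq e^{-n^3}$ on these two sets. Elsewhere $f=F$, and $|f|_\Omega\leq e^{-cn^{5/2}}$. Finally, $|w|_\Omega\leq Cn^{-2}+n^Ce^{-6\nu}$ everywhere. Integration in $x$ proves (iv) and finishes the proof of Proposition \ref{key}.\qed

\section{Null controllability for connected tracking regions}\label{s5}
\subsection{Problem statement and main result}
We return to a general domain $\G\subset\mathbb R^N$. In the counterexamples, an untracked annulus separates two parts of $\Oo_d$. The next result excludes such a separation.

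\begin{thm}\label{thmpos}
Assume \eqref{H1} and $\beta_i\geq\overline\beta$. Suppose that some connected open set $\mathcal D$ satisfies
\[
\overline{\Oo_d}\subset\mathcal D\subset\bigcap_{i=1}^m\Ot_{i,d}.
\]
Then \eqref{obs} holds with a weight $\rho(t)\leq Ce^{C/t}$ such that $\rho^{-1}$ is bounded. Consequently, \eqref{state} is null controllable in the sense of Stackelberg-Nash and \eqref{bound} holds. The weight and the constants depend on $a_1,a_2$ only through $M$.
\end{thm}

\begin{rmk}\label{channel}
In Theorem \ref{thmcost}, take $\G_0=\Oo_0=B_{\varrho_0/2}$, $\widetilde\alpha_i=\alpha_i$ and $\Ot_{i,d}=\G\setminus\overline{\R(\varrho_0,\varrho_1)}$. Every assumption of Theorem \ref{thmpos} holds with $\mathcal D=\Ot_{i,d}$ except connectedness, and the supremum of $\mathscr C(y^*)$ over $|a_1|,|a_2|\leq M$ is infinite. It becomes finite once an open sector of the disc, of any positive angle, is added to the sets $\Ot_{i,d}$.
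\end{rmk}

\begin{rmk}\label{det}
The coefficient $a_1$ in our examples has to be random. Suppose that $a_1$ is deterministic, that $\Oo_{i,d}=\Oo_d$ meets $\G_0$, and that the $\beta_i$ are large. Let $(\overline\phi,\overline\psi_i)$ be the deterministic solution of \eqref{adj} with $a_2=0$, $\Psi_i=0$ and the same $\phi_0$. It satisfies \eqref{obs} with $g=0$, by \cite[Proposition 5.6]{EO}. The differences $(\phi-\overline\phi,\psi_i-\overline\psi_i,\Psi_i)$ solve the equations in \eqref{adj} with zero initial datum and with the original $g$ as a prescribed source. The contraction argument of Proposition \ref{nash} bounds their energies by $C\|g\|^2$. Thus \eqref{obs} holds for arbitrary $\Ot_{i,d}$, $\widetilde\alpha_i$ and bounded adapted $a_2$.
\end{rmk}

\begin{rmk}
We do not decide whether the condition $\widetilde\alpha_i=\alpha_i$ can be removed when $a_1$ is random. Nor do we decide whether a single pair of coefficients has infinite cost in the geometry of Theorem \ref{thmcost}.
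\end{rmk}

\subsection{Proof of the observability inequality \eqref{obs}}
Let $\mathcal U$ be a bounded connected open set with $C^4$ boundary, and let $\mathcal B\Subset\mathcal U$ be a ball. By \cite{FI}, there is $\eta\in C^4(\overline{\mathcal U})$ that is positive in $\mathcal U$, vanishes on $\partial\mathcal U$, and has no critical point outside $\mathcal B$. For $s,\mu\geq1$, put
\[
\varphi=e^{2\mu|\eta|_\infty}-e^{\mu\eta},\qquad\gamma=\frac1{t(T-t)},\qquad\theta=e^{-s\gamma\varphi},\qquad I(z)=\E\int_0^T\!\!\int_{\mathcal U}\theta^2\big((s\gamma)^3z^2+s\gamma|\nabla z|^2\big).
\]
We use the following estimates from \cite[Theorem 1.1]{Liu} and \cite[Theorem 6.1]{TZ}; see also \cite[Lemmas 3.2 and 3.3]{OBEM}.

\begin{lm}\label{carl}
For each sufficiently large $\mu$ there are $C$ and $s_0$ such that, for $s\geq s_0$ and either sign, every finite energy solution of $dz\pm\Delta z\,dt=F_0\,dt+F_1\,dW(t)$ in $(0,T)\times\mathcal U$, with zero Dirichlet data and square integrable adapted $F_0,F_1$, satisfies
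\[
I(z)\leq C\,\E\int_0^T\Big(\int_{\mathcal B}\theta^2(s\gamma)^3z^2+\int_{\mathcal U}\theta^2\big(F_0^2+(s\gamma)^2F_1^2\big)\Big).
\]
\end{lm}

\begin{proof}[Proof of Theorem \ref{thmpos}]
After shrinking $\mathcal D$, we may assume that it is smooth and relatively compact in $\G$. Choose balls $\mathcal B\Subset\mathcal B'\Subset\Oo_d\cap\G_0$. Put $(h,H)=\sum_i\alpha_i(\psi_i,\Psi_i)$ and $b=\sum_i\alpha_i\beta_i^{-1}\one_{\G_i}\geq0$. Then
\[
d\phi-\Delta\phi\,dt=[-a_1\phi+h\one_{\Oo_d}]dt+g\,dW(t),\qquad dh+\Delta h\,dt=[a_1h+a_2H+b\phi]dt+H\,dW(t),
\]
and $H=g+a_2\phi$ in $\mathcal D$. The constants below are independent of the large parameter $s$. For each fixed $k$, the function $(s\gamma)^k\theta^2$ is bounded uniformly in $s$.

\smallskip\noindent\textbf{Step 1. An estimate in $\mathcal D$.} Use the weights for $\mathcal U=\mathcal D$, with a fixed large $\mu$. The function $\varphi$ attains its maximum exactly on $\partial\mathcal D$. Choose
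\[
c_1=\max_{\overline{\Oo_d}}\varphi<c_2<\max_{\overline{\mathcal D}}\varphi,
\]
and $\chi\in C_c^\infty(\mathcal D)$ equal to $1$ near $\{\varphi\leq c_2\}$. Apply Lemma \ref{carl} to $\chi\phi$ and $\chi h$, substitute $\chi H=\chi g+a_2\chi\phi$, and absorb the lower order terms. The commutators with $\chi$ are supported in $\{\varphi>c_2\}$, so
\begin{equation}\label{loc}
I(\chi\phi)+I(\chi h)\leq C\Big(\mathcal N+\mathcal E+\E\int_0^T\!\!\int_{\mathcal B}\theta^2(s\gamma)^3h^2\Big),\qquad\mathcal E:=\E\int_0^Te^{-2sc_2\gamma}\big(|\phi|_{H^1}^2+|h|_{H^1}^2\big)dt.
\end{equation}
Take $0\leq\zeta\in C_c^\infty(\mathcal B')$ equal to $1$ on $\mathcal B$, and set $\varpi=\zeta\theta^2(s\gamma)^3$. It\^o's formula for $\langle\varpi h,\phi\rangle$ gives
\[
\E\iint_Q\varpi\,(h^2+H^2+b\phi^2)=-\E\iint_Q\phi\,\big[(\partial_t\varpi+\Delta\varpi)h+2\nabla\varpi\cdot\nabla h\big].
\]
We have $|\partial_t\varpi|+|\Delta\varpi|+s\gamma|\nabla\varpi|\leq C\theta^2(s\gamma)^5\one_{\mathcal B'}$. By Young's inequality, the right side is at most $\delta I(\chi h)+C_\delta\mathcal N$ for every $\delta>0$. Inserting this in \eqref{loc} with small $\delta$, we obtain
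\begin{equation}\label{hloc}
\E\int_0^T\!\!\int_{\Oo_d}e^{-2sc_1\gamma}h^2\leq C(\mathcal N+\mathcal E).
\end{equation}

\smallskip\noindent\textbf{Step 2. An estimate in $\G$.} Let $\widehat\varphi$ be the weight for $\mathcal U=\G$, built from $\widehat\eta$ and $\widehat\mu$. Since
\[
\max\widehat\varphi/\min\widehat\varphi=1+e^{-\widehat\mu|\widehat\eta|_\infty},
\]
we can fix $\widehat\mu$ so large that $c_3:=c_1\max\widehat\varphi/\min\widehat\varphi<c_2$. With the parameter $\widehat s=sc_1/\min\widehat\varphi$, the corresponding weight satisfies $e^{-sc_3\gamma}\leq\widehat\theta\leq e^{-sc_1\gamma}$. Lemma \ref{carl} for $\phi$, together with \eqref{hloc}, yields
\begin{equation}\label{glob}
\mathcal X:=\int_0^Te^{-2sc_3\gamma}\,\E|\phi(t)|_2^2\,dt\leq C(\mathcal N+\mathcal E).
\end{equation}

\smallskip\noindent\textbf{Step 3. Absorption.} Write $e^{-2sc_2\gamma(t)}$ as the integral of its derivative over $(0,t)$. Fubini's theorem and \eqref{energy} give
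\[
\mathcal E\leq C\int_0^Ts\gamma^2e^{-2sc_2\gamma}\,\E|\phi(t)|_2^2\,dt\leq C\sup_t\big(s\gamma^2e^{-2s(c_2-c_3)\gamma}\big)\,\mathcal X.
\]
The supremum tends to zero as $s\to\infty$, because $\gamma\geq4/T^2$. For a fixed large $s$, inequality \eqref{glob} therefore gives $\mathcal X\leq C\mathcal N$. Finally, multiply \eqref{energy} by $e^{-2sc_3\gamma(t)}$ and integrate over $(0,T)$. This is \eqref{obs} with
\[
\rho^{-2}(t)=\int_0^te^{-2sc_3\gamma(t')}dt'.
\]
This weight satisfies $\rho^{-2}\leq T$ and $\rho(t)\leq Ce^{C/t}$. The coefficients entered only through the bound $M$, and Theorem \ref{thmpos} is proved.
\end{proof}

\end{document}
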